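# Moments of Empirical Processes under Strong Mixing: Single Sequences versus Triangular Arrays

Claude

*Autonomous unpublished manuscript*

## Summary

Andrews & Pollard (1994) established stochastic equicontinuity for strong mixing triangular arrays in a strengthened, $L^Q$ form. We ask whether that form is really stronger than the usual one when no bracketing condition is imposed. For a single sequence with mixing coefficients $\alpha(d)=o(d^{-Q/2})$, where $Q>2$, it is not: the two forms agree for every countable, uniformly bounded class. The rate is sharp. At the same rate they also agree for arrays that are absolutely regular. For arrays that are merely strong mixing they can differ, however fast the coefficients decay. A representation theorem explains why. In a row of fixed length, the supremum distances between centered partial sums can imitate any random pseudometric with bounded steps, with arbitrarily small errors in both the distances and the mixing coefficients.

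*Key words:* Strong mixing; Empirical process; Hoffmann-Jørgensen inequality; Triangular array; Maximal correlation.

## 1 Introduction

The theory of empirical processes for independent variables has two layers. One consists of bounds that depend on the entropy of the indexing class. The other consists of inequalities that hold for every class, such as those of Lévy, Ottaviani and Hoffmann-Jørgensen (Ledoux & Talagrand 1991, Chapters 2 and 6). Because of the second layer, it makes no difference for a uniformly bounded class whether stochastic equicontinuity is formulated with probabilities or with moments.

For strong mixing variables most of the attention has gone to the first layer. Andrews & Pollard (1994) balanced a mixing rate against a bracketing condition, and obtained equicontinuity in an $L^Q$ norm. They presented this as a strengthening of the usual property. They also chose to work with triangular arrays, as a more useful setting than a single sequence. Their conditions have since been relaxed in several directions (Ben Hariz 2005; Mohr 2020; Scholze & Steland 2024; Dedecker, Kroll, Merlevède & Wendler 2026). We drop the bracketing condition altogether and ask whether the $L^Q$ form is a real strengthening.

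The answer turns on the distinction between sequences and arrays, which is irrelevant to this question under independence. For a single sequence the $L^Q$ form comes free, under the mixing rate that one would need for the moments of a single sum. For arrays no rate is enough. We construct an array with a fixed marginal law and arbitrarily small maximal correlation between past and future, whose empirical process has the same Gaussian limit as under independence while every moment of its supremum diverges.

Both answers come from regarding the distances

$$D(a,b)=\sup_{f}\Big|\sum_{a<i\le b}\big(f(\xi_{ni})-\mathbb Pf(\xi_{ni})\big)\Big|$$

as a random pseudometric on $\{0,\dots,n\}$. The positive answer uses only the triangle inequality and the mixing of these distances. Our representation theorem shows that, for a row of fixed length and an unrestricted class, there is nothing else to use. In particular, centering the summands and making their variances small puts no further constraint on $D$.

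The closest earlier result is Theorem 2 of Dedecker et al. (2026). Extending an Ottaviani argument of Bücher (2015), they showed, for stationary sequences under a strong mixing condition, that the functional central limit theorem for a general class implies its sequential version. Their result concerns convergence in distribution rather than moments, and our example shows that it has no analogue for arrays.

Section 2 states the results, Sections 3 and 4 prove them, and Section 5 gives two applications. Section 6 discusses the sources of the methods and the limits of the results.

## 2 Definitions and Statement of Results

Let $\{\xi_{ni}: i\le n,\ n=1,2,\dots\}$ be a triangular array. We write $\mathbb P$ for both probabilities and expectations, and identify sets with their indicators. Consider the two groups of variables $\{\xi_{ni}: i\le m\}$ and $\{\xi_{ni}: i\ge m+d\}$.

- The coefficient $\alpha(d)$ is the supremum of $|\mathbb PAB-\mathbb PA\,\mathbb PB|$ over all $m$ and $n$, all events $A$ determined by the first group, and all events $B$ determined by the second.
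- The coefficient $\beta(d)$ is the supremum over $m$ and $n$ of the total variation distance between the joint law of the groups and the product of their laws.

The array is *strong mixing* if $\alpha(d)\to0$, and *absolutely regular* if $\beta(d)\to0$. A *single sequence* is an array with $\xi_{ni}=\xi_i$; it need not be stationary. Put $\alpha^{-1}(u)=\min\{d\ge1:\alpha(d)\le u\}$.

All classes of functions are countable, so that suprema are measurable. Define

$$S_{nk}f=\sum_{i\le k}\big(f(\xi_{ni})-\mathbb Pf(\xi_{ni})\big),\qquad \nu_n=n^{-1/2}S_{nn},\qquad |z|_{\mathcal F}=\sup_{f\in\mathcal F}|zf|.$$

Following Andrews & Pollard, put $\rho(f)=\sup_{n,i}\|f(\xi_{ni})\|_2$, and let

$$\mathcal F(\delta)=\{f-g: f,g\in\mathcal F,\ \rho(f-g)<\delta\}.$$

The process $\nu_n$ is *stochastically equicontinuous* if

$$\lim_{\delta\to0}\limsup_n\mathbb P\{|\nu_n|_{\mathcal F(\delta)}>x\}=0\quad\text{for every }x>0.$$

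It is *$L^Q$-equicontinuous* if $\lim_{\delta\to0}\limsup_n\mathbb P|\nu_n|^Q_{\mathcal F(\delta)}=0$.

**Definition 2.1.** Let $D$ be a random pseudometric on $\{0,\dots,n\}$. Its *steps* are the variables $D(i-1,i)$. Its mixing coefficient $\alpha_D(d)$ is the supremum of $|\mathbb PAB-\mathbb PA\,\mathbb PB|$ over all $m$, all $A$ determined by the restriction of $D$ to $[0,m]$, and all $B$ determined by its restriction to $[m+d-1,n]$.

If $D(a,b)=|S_{nb}-S_{na}|_{\mathcal F}$ then $\alpha_D(d)\le\alpha(d)$, whatever the class.

**Theorem 2.2.** *Let $D$ be a random pseudometric on $\{0,\dots,n\}$ with $\alpha_D(d)\le\alpha(d)$, where $\alpha$ is nonincreasing. Suppose that, for a nonincreasing function $H\ge 0$ on $(0,1)$ and a number $\mu>0$,*

$$\mathbb P\{D(i-1,i)>H(u)\}\le u\quad\text{and}\quad \mathbb P\{D(0,i)>\mu\}\le\tfrac1{16}\qquad\text{for all } i \text{ and } u.$$

*Put $R(u)=\min(n,\alpha^{-1}(u))H(u)$ and $M=\max_{a,b}D(a,b)$. Then for each $Q>1$,*

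$$\mathbb PM^Q\le C_Q\Big(\mu^Q+n\int_0^1H(u)R(u)^{Q-1}\{R(u)>\mu\}\,du\Big),$$

*where $C_Q$ depends only on $Q$.*

When the steps are bounded by 1, the integral is at most a constant multiple of

$$1+\sum_{d<n}d^{Q-2}\alpha(d).\tag{2.1}$$

The theorem is then a version for suprema of Lemma 3.1 of Andrews & Pollard, with a quantile taking over the role of the standard deviation.

**Corollary 2.3.** *Assume one of the following conditions.*

(M1) *$Q>2$, the class $\mathcal F$ is uniformly bounded, and $\alpha(d)=o(d^{-Q/2})$.*

(M2) *$Q\ge2$, the class has an envelope $F$ with $\mathbb P\{F(\xi_{ni})>H(u)\}\le u$ for all $n,i,u$, where $H\ge1$ is nonincreasing, and $\int_0^1\alpha^{-1}(u)^{Q/2}H(u)^Q\,du<\infty$.*

*Assume also that the array is either a single sequence or absolutely regular. Then, for each $x>0$,*

$$\limsup_n\mathbb P\{|\nu_n|_{\mathcal F}>x\}<\tfrac1{100}\quad\text{implies}\quad\limsup_n n^{-Q/2}\,\mathbb P\max_{k\le n}|S_{nk}|_{\mathcal F}^Q\le C_Q'x^Q,$$

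*where $C'_Q$ depends only on $Q$. In particular, stochastic equicontinuity is equivalent to $L^Q$-equicontinuity.*

No rate is required of $\beta(d)$. The rate required of $\alpha(d)$ in (M1) cannot be improved.

**Theorem 2.4.** *Let $Q>2$, and let $a(d)$ be nonincreasing with $\limsup d^{Q/2}a(d)>0$. There exist a stationary sequence with $\alpha(d)\le a(d)$ for all $d$, and a class bounded by 1, for which $\nu_n$ is stochastically equicontinuous but not $L^Q$-equicontinuous.*

Write $\kappa(X,Y)$ for the maximal correlation, the supremum of the correlations between square-integrable functions of $X$ and of $Y$. It dominates the strong mixing coefficient.

**Theorem 2.5.** *For every sequence of positive numbers $\lambda_n$ there exist a probability measure $P$, a class $\mathcal F$ bounded by 1, and an array in which every $\xi_{ni}$ has law $P$, with the following properties.*

(i) *For all $m<n$, $\ \kappa\big((\xi_{ni})_{i\le m},(\xi_{ni})_{i>m}\big)\le\lambda_n$.*

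(ii) *Under independent sampling from $P$, the empirical process is $L^Q$-equicontinuous for every $Q$ and converges in distribution to a Gaussian process. For the array, $\nu_n$ is stochastically equicontinuous and has the same limit.*

(iii) *For the array, $\mathbb P|\nu_n|^Q_{\mathcal F(\delta)}\to\infty$ for all $\delta>0$ and $Q>0$. Moreover, for each $\delta>0$ and all large $n$, $\max_k|S_{nk}|_{\mathcal F(\delta)}\ge n/2-2$ with probability at least $\frac12$.*

For any positive nonincreasing $a(\cdot)$, the choice $\lambda_n=a(n)$ gives $\alpha(d)\le a(d)$ for every $d$.

The last theorem is a converse to the remark after Definition 2.1. It concerns a single row, so we drop the subscript $n$.

**Theorem 2.6 (Representation).** *Let $D$ be a random pseudometric on $\{0,\dots,n\}$ with steps bounded by 1, and let $\epsilon>0$. On an extension of the probability space there exist random elements $\xi_1,\dots,\xi_n$ and a nonrandom class $\mathcal F$, bounded by $1+\epsilon$, such that:*

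(i) *$\mathbb Pf(\xi_i)=0$ and $\|f(\xi_i)\|_2\le\epsilon$ for all $f$ in $\mathcal F$ and all $i$;*

(ii) *almost surely, $\big|\,|S_b-S_a|_{\mathcal F}-D(a,b)\big|\le\epsilon$ for all $a$ and $b$;*

(iii) *the strong mixing coefficients of $\xi_1,\dots,\xi_n$ satisfy $\alpha(d)\le\alpha_D(d)+\epsilon$ for every $d\ge1$.*

We will use three standard facts (see Bradley 2005, Sections 1 and 5, for the first two).

(F1) If the pairs $(X_j,Y_j)$ are independent, then the maximal correlation between $(X_j)_j$ and $(Y_j)_j$ equals $\sup_j\kappa(X_j,Y_j)$. The $\alpha$ and $\beta$ coefficients are at most the sums of those of the pairs.

(F2) The covariance of two $[0,1]$-valued variables is bounded in absolute value by the strong mixing coefficient of their $\sigma$-fields.

(F3) If $X$ and $Y$ take finitely many values, $\kappa(X,Y)$ is the second singular value of the matrix
$$\mathbb P\{X=x,Y=y\}\big/\sqrt{\mathbb P\{X=x\}\,\mathbb P\{Y=y\}}.$$
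It is therefore at most the operator norm of the matrix obtained by setting any one entry to zero.

## 3 Proofs of Theorem 2.2 and Corollary 2.3

Write $\Lambda^Q$ for $n$ times the integral in Theorem 2.2. We may assume that it is finite, which makes $H$ integrable. Put

$$p(t)=\mathbb P\{M>t\},\qquad r(t)=\frac nt\int_0^1H(u)\{R(u)>t\}\,du .$$

We will show that, for $t\ge\mu$,

$$p(14t)\le\tfrac1{14}+5r(t),\tag{3.1}$$

$$p(10t)\le p(t)^2+3r(t).\tag{3.2}$$

The first is an Ottaviani bound and the second a Hoffmann-Jørgensen bound. Both come from one blocking argument.

*The blocks.* If $R>t$ throughout $(0,1)$, then $p(t)\le r(t)$ by Markov's inequality, and both bounds are trivial. Otherwise fix $u$ with $R(u)\le t$, and put $r=(n/t)\int_0^uH$. It suffices to prove the bounds with $r$ in place of $r(t)$, because $r(t)$ is the infimum of these values.

Let $g$ be the largest integer with $g\le n$ and $gH(u)\le t$. Then $g\ge\min(n,\alpha^{-1}(u))$. If $g<n$, it follows that $\alpha(g)\le u$ and $2gH(u)>t$, whence

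$$(n/g)\,\alpha(g)\le 2nuH(u)/t\le2r.\tag{3.3}$$

Each step is stochastically dominated by $H(U)$, with $U$ uniform on $(0,1)$. The sum $T=\sum_i(D(i-1,i)-H(u))^+$ therefore has expectation at most $n\int_0^uH$, and the event $G=\{T\le t\}$ has probability at least $1-r$. On $G$,

$$D(a,b)\le2t\ \text{ if }|a-b|\le g,\qquad D(a,b)\le3t\ \text{ if }|a-b|\le2g.$$

Put $k_j=\min(jg,n)$. For a given $x>0$, let $A_j$ be the event that $j$ is the first index with $D(0,k_j)>x$. If $G$ occurs and no $A_j$ does, then $\max_kD(0,k)\le x+2t$.

Let $B_j$ be any event determined by the restriction of $D$ to $[k_{j+1},n]$. It is trivial if $k_{j+1}=n$, and there are fewer than $n/g$ other values of $j\ge1$. From (3.3),

$$\sum_j|\mathbb PA_jB_j-\mathbb PA_j\,\mathbb PB_j|\le2r.\tag{3.4}$$

*Proof of inequality (3.1).* Take $x=5t$ and $B_j=\{D(k_{j+1},n)\le2t\}$. The triangle inequality through the point $0$ gives $\mathbb PB_j\ge7/8$. On $GA_jB_j$ we have $D(0,n)>5t-2t-2t\ge\mu$. The $A_j$ are disjoint, so (3.4) gives

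$$\tfrac78\sum_j\mathbb PA_j\le\tfrac1{16}+3r .$$

Since $M\le2\max_kD(0,k)$, we conclude that $p(14t)\le r+\sum_j\mathbb PA_j\le\frac1{14}+5r$.

*Proof of inequality (3.2).* Take $x=t$ and $B_j=\{\max_{k\ge k_{j+1}}D(k_{j+1},k)>t\}$. Each $k\le k_{j+1}$ lies within $2g$ of some $k_i$ with $i<j$, so $D(0,k)\le4t$ on $GA_j$. If in addition $B_j$ fails, then $D(0,k)\le5t$ for every $k$. Consequently

$$p(10t)\le r+\sum_j\mathbb PA_jB_j\le 3r+\sum_j\mathbb PA_j\,\mathbb PB_j\le3r+p(t)^2 .$$

*Integration.* From the definition of $r(t)$,

$$r(t)\le(\Lambda/t)^Q\ \text{ for }t\ge\mu,\qquad\int_\mu^\infty Qt^{Q-1}r(t)\,dt\le\frac{Q}{Q-1}\Lambda^Q .$$

Put $\eta=10^{-Q}/2$ and $t_1=\max(\mu,(20/\eta)^{1/Q}\Lambda)$, so that $r(t)\le\eta/20$ for $t\ge t_1$. By (3.1), $p(14t_1)\le\frac12$. By (3.2), $p(10t)\le p(t)/2+3\eta/20$ for $t\ge14t_1$.

Iterating a number of times that depends only on $Q$, we reach a multiple $t_0$ of $t_1$ with $p(t_0)\le\eta$. For $t\ge t_0$, inequality (3.2) now gives $p(10t)\le\eta\,p(t)+3r(t)$. Integrate against $Qt^{Q-1}\,dt$ over $(0,K)$:

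$$2\eta\,\mathbb P\min(M,10K)^Q\le t_0^Q+\eta\,\mathbb P\min(M,K)^Q+\frac{3Q}{Q-1}\Lambda^Q .$$

Subtract the middle term and let $K\to\infty$. Theorem 2.2 follows. $\square$

*Proof of Corollary 2.3.* Under (M1) take $H$ to be a constant. Under either condition, the steps of $D(a,b)=|S_{nb}-S_{na}|_{\mathcal F}$ satisfy the hypothesis of Theorem 2.2 with a constant multiple of $H$.

If $\mu$ is a fixed multiple of $\sqrt n$, then $\Lambda^Q=o(n^{Q/2})$. Under (M1) this follows from (2.1). Under (M2) it follows by dominated convergence, because

$$\min(n,\alpha^{-1}(u))^{Q-1}\le n^{Q/2-1}\alpha^{-1}(u)^{Q/2}$$

and the indicator in the integral tends to zero. It remains to find a suitable $\mu$.

For a single sequence, $D(0,k)=\sqrt k\,|\nu_k|_{\mathcal F}$. The hypothesis bounds $\mathbb P\{D(0,k)>x\sqrt n\}$ by $1/100$ for all $k\le n$ beyond some fixed $k_0$. The finitely many smaller values of $k$ obey the same bound when $n$ is large. Take $\mu=x\sqrt n$.

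For an absolutely regular array, introduce an independent copy $\{\xi_{ni}'\}$, and put

$$\tilde S_kf=\sum_{i\le k}\big(f(\xi_{ni})-f(\xi'_{ni})\big).$$

By (F1), the array of pairs has coefficients at most $2\alpha(d)$ and $2\beta(d)$. The new steps are controlled by $2H(u/2)$, so again $\Lambda^Q=o(n^{Q/2})$.

Fix $g$ with $\beta(g)<1/200$, and put $U=\tilde S_k$ and $V=\tilde S_n-\tilde S_{\min(k+g,n)}$. The joint law of the two groups of pairs that determine $U$ and $V$ is within $2\beta(g)$ of a product law. The product law is unchanged when the two copies are swapped in the second group, an operation that changes $V$ to $-V$. Because $|U|_{\mathcal F}\le\max(|U+V|_{\mathcal F},|U-V|_{\mathcal F})$,

$$\mathbb P\{|U|_{\mathcal F}>3x\sqrt n\}\le2\,\mathbb P\{|U+V|_{\mathcal F}>3x\sqrt n\}+4\beta(g)\le4\,\mathbb P\{|\nu_n|_{\mathcal F}>x\}+4\beta(g)+o(1).$$

The $o(1)$ accounts for the omitted summands, of which there are at most $g$, and it is uniform in $k$. The bound is eventually below $1/16$. Apply Theorem 2.2 to $\tilde S$ with $\mu=3x\sqrt n$, and remove the copy by Jensen's inequality.

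For the last assertion of the Corollary, apply the first to each class $\mathcal F(\delta)$. $\square$

## 4 Proofs of Theorems 2.4, 2.5 and 2.6

In the first two constructions, $\mathcal F$ consists of the zero function and a sequence of orthogonal centered functions whose $\rho$-norms are positive and tend to zero. Such a class is totally bounded. When $\delta$ is small, the nonzero members of $\mathcal F(\delta)$ involve only zero and functions far out in the sequence.

*Proof of Theorem 2.4.* Choose $0<c\le1$ and integers $d_j$ with $d_{j+1}\ge2d_j$ and $a(d_j)\ge cd_j^{-Q/2}$. Put $q_j=\frac c2d_j^{-Q/2}$.

Take independent marks $e_{js}$, for $j\ge1$ and $s\in\mathbb Z$, equal to $+1$ or $-1$ with probability $q_j/(2d_j)$ each, and zero otherwise. Let the $j$th coordinate of $\xi_i$ be the latest nonzero mark $e_{js}$ with $i-d_j<s\le i$, or zero if there is none. Let $f_j$ be the $j$th coordinate map.

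Erasing all marks up to time $m$ makes $\{\xi_i:i\ge m+d\}$ independent of the past. It alters those variables with probability at most $\sum_{d_j>d}q_j$. This sum is at most twice its first term, so $\alpha(d)\le a(d)$.

We have $\mathbb P(\nu_nf_j)^2\le2d_jq_j$, which is summable over $j$ because $Q>2$. Hence $\nu_n$ is stochastically equicontinuous.

Now take $n=\lceil d_j/2\rceil$. With probability at least $q_j/4$, there is exactly one nonzero mark $e_{js}$ with $n-d_j<s\le n$, and it has $s\le1$. On that event $|\nu_nf_j|=\sqrt n$. Thus $\mathbb P|\nu_nf_j|^Q\ge c\,2^{-Q/2}/8$ for every $j$, and $L^Q$-equicontinuity fails. $\square$

*Proof of Theorem 2.5.* The construction rests on a Markov chain that moves very slowly relative to its range, although its successive states are almost uncorrelated.

For $0<\theta\le1/16$ and a positive integer $L$, define a symmetric joint law on $\{-L,\dots,L\}^2$ as follows. Give mass $c$ to $(0,0)$, give mass $c\,\theta^{\max(|w|,|w'|)}$ to $(w,w')$ when $|w-w'|=1$, and give no mass elsewhere. Then $\frac12\le c\le1$, and the marginal $\pi$ satisfies

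$$c\,\theta^{|w|}\le\pi(w)\le2\theta^{|w|}.$$

Let $W_1,W_2,\dots$ be the stationary Markov chain with this law for consecutive states. Its distribution is invariant under a change of sign.

Apart from the entry at $(0,0)$, the matrix in (F3) has at most two nonzero entries in each row and column, and each is at most $\sqrt\theta$. By (F3) and the Markov property, the maximal correlation between the past and future of the chain is at most $2\sqrt\theta$.

For $k\ge1$ take

$$\theta_k=\min(1/16,\lambda_k^2/4),\qquad s_k=\log(1/\theta_k),\qquad L_k=\lceil24\cdot4^ks_k\rceil .$$

Let $\pi_k$ be the corresponding marginal, and put $N_k=\lceil1/\pi_k(L_k)\rceil$, so that $N_k\le3e^{L_ks_k}$. Under $P$, let the coordinates $w_{kj}$, for $k\ge1$ and $j\le N_k$, be independent with laws $\pi_k$. Call $(w_{kj})_{j\le N_k}$ the $k$th *component*. Let $\mathcal F$ consist of zero and the functions $f_{kj}=w_{kj}/L_k$.

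In row $n$, sample every component except the $n$th independently over time. For the $n$th component run $N_n$ independent copies of the chain. Then multiply all their values at times $i>\lfloor n/2\rfloor$ by one independent random sign $\sigma$, with $\mathbb P\{\sigma=1\}=1/\log(n+2)$. Every $\xi_{ni}$ has law $P$.

*The mixing property.* Given $\sigma$, fact (F1) bounds the maximal correlation between past and future by $\lambda_n$. Wherever the row is cut, one of the two pieces lies within a single half of the row, and its law does not depend on $\sigma$. For a function $X$ of the past and a function $Y$ of the future, it follows that

$$|\mathrm{cov}(X,Y)|=|\mathbb P\,\mathrm{cov}(X,Y\mid\sigma)|\le\lambda_n\sqrt{\mathrm{var}X\,\mathrm{var}Y}.$$

That proves (i).

*The independently sampled components.* For $|\tau|\le s_k/2$,

$$\sum_w\pi_k(w)e^{\tau w}\le1+2\tau^2\sum_{w\ge1}w^24^{-w}\le e^{2\tau^2}.$$

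A sum of $n$ independent draws from $\pi_k$ therefore exceeds $z$ in absolute value with probability at most $2\exp(-\min(z^2/8n,\ zs_k/4))$. For $y\ge1$ and $z=yL_k(12+2^{-k}\sqrt n)$, the minimum is at least $3yL_ks_k$. Hence

$$\mathbb P\Big\{\max_j|\nu_nf_{kj}|>y\,(12n^{-1/2}+2^{-k})\Big\}\le2N_ke^{-3yL_ks_k}\le6e^{-2yk}.$$

Sum over $k$ and integrate over $y$. With the supremum restricted to independently sampled components, we get

$$\Big\|\sup_{k\ge k_0}\max_j|\nu_nf_{kj}|\Big\|_Q\le C''_Q\,(n^{-1/2}+2^{-k_0}).\tag{4.1}$$

Together with the finite-dimensional central limit theorem, this proves the assertions about independent sampling.

*The $n$th component.* A chain moves by at most one unit at each step, and $L_n\ge n^2$. If $\sigma=-1$, the two halves of the row nearly cancel:

$$|S_{nn}f_{nj}|\le1+n^2/(4L_n)\le2\quad\text{for every }j.$$

Since $\mathbb P\{\sigma=-1\}\to1$, this bound and (4.1) give stochastic equicontinuity for the array. Any fixed finite set of components is eventually sampled independently, so the limit is unchanged. That proves (ii).

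With probability at least $1-e^{-1}$, independently of $\sigma$, one of the $N_n$ chains starts at $L_n$. For that chain the partial sum at time $\lfloor n/2\rfloor$ is at least $n/2-2$. If also $\sigma=1$, its full sum is at least $n-1$. Every $f_{nj}$ belongs to $\mathcal F(\delta)$ when $n$ is large, and then

$$\mathbb P|\nu_n|_{\mathcal F(\delta)}^Q\ge\frac{1}{2\log(n+2)}\Big(\frac{n-1}{\sqrt n}\Big)^Q\to\infty .$$

That proves (iii). $\square$

For Theorem 2.6 we need a random function whose increments detect a given metric. Its restriction to a subset must reveal nothing about the metric outside that subset. The next lemma, proved in the Appendix, supplies such a function.

**Lemma 4.1.** *Fix a finite set $V$, a positive integer $h$, and $\lambda>0$. For each metric $\Delta$ on $V$ with values in $\{0,\dots,h\}$, let $\Phi_\Delta$ be the set of functions $\phi:V\to\{0,\dots,h\}$ with $|\phi(u)-\phi(v)|\le\Delta(u,v)$ for all $u,v$. There exist probability measures $\Gamma_\Delta$ on $\Phi_\Delta$ such that:*

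(a) *every member of $\Phi_\Delta$ has positive mass;*

(b) *for each $J\subset V$, the law of $\phi|_J$ depends on $\Delta$ only through its restriction to $J$;*

(c) *the law of $\phi(v)$ depends on neither $v$ nor $\Delta$, and gives mass at least $1-\lambda$ to zero;*

(d) *$\kappa(\phi|_J,\phi|_{V\setminus J})\le\lambda$ for each $J\subset V$.*

*Proof of Theorem 2.6.* Let $V$ consist of $2n$ distinct points $l_i$ and $r_i$, for $1\le i\le n$. Give them the locations $\bar l_i=i-1$ and $\bar r_i=i$. With $\eta=\epsilon/(n+1)$, define

$$\Delta(u,v)=\lceil D(\bar u,\bar v)/\eta\rceil+1\quad\text{for }u\ne v,\qquad\Delta(v,v)=0.$$

This is a random integer-valued metric, bounded by $h=\lceil n/\eta\rceil+1$. It satisfies $|\eta\Delta(u,v)-D(\bar u,\bar v)|\le2\eta$ and $\Delta(r_i,l_{i+1})=1$.

Choose $\lambda\le\epsilon$ with $2\lambda(1+\epsilon)^2\le\epsilon^2$. Given $D$, draw $\phi_1,\phi_2,\dots$ independently from $\Gamma_\Delta$. Put

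$$\xi_i=\big(\eta\,\phi_j(r_i)-\eta\,\phi_j(l_i)\big)_{j\ge1}\in[-1-\epsilon,1+\epsilon]^{\mathbb N},$$

and let $\mathcal F$ consist of the coordinate maps $f_j$. Assertion (i) follows from (c).

For $a<b$ the sum telescopes:

$$S_bf_j-S_af_j=\eta\big(\phi_j(r_b)-\phi_j(l_{a+1})\big)-\eta\sum_{a<i<b}\big(\phi_j(l_{i+1})-\phi_j(r_i)\big).$$

The last term is at most $(n-1)\eta$ in absolute value. By (a), almost surely the function $\Delta(l_{a+1},\cdot)$ appears among the $\phi_j$. Therefore

$$\sup_j|\phi_j(r_b)-\phi_j(l_{a+1})|=\Delta(l_{a+1},r_b).$$

The total error is at most $(n+1)\eta=\epsilon$, which proves (ii).

Let $A$ be determined by $\{\xi_i:i\le m\}$ and $B$ by $\{\xi_i:i\ge m+d\}$. Then

$$\mathrm{cov}(A,B)=\mathbb P\,\mathrm{cov}(A,B\mid D)+\mathrm{cov}\big(\mathbb P(A\mid D),\mathbb P(B\mid D)\big).$$

The two events involve disjoint subsets of $V$, so (d) and (F1) bound the first term by $\lambda$ in absolute value. By (b), $\mathbb P(A\mid D)$ depends only on the restriction of $D$ to $[0,m]$, and $\mathbb P(B\mid D)$ only on its restriction to $[m+d-1,n]$. By (F2), the second term is at most $\alpha_D(d)$ in absolute value. That proves (iii). $\square$

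## 5 Two Applications

*Moments of the Kolmogorov–Smirnov statistic.* Let $\{\xi_i\}$ be stationary in $\mathbb R^p$, with continuous one-dimensional distribution functions and $\alpha(d)=O(d^{-A})$ for some $A>1$. Let $\mathcal F$ be the class of lower orthants with rational vertices. Rio (2017, Theorem 7.3) proved that $\nu_n$ converges in distribution, under the uniform norm, to a tight Gaussian process $Z$.

Condition (M1) holds for every exponent strictly between $2$ and $2A$. Corollary 2.3 thus gives uniform integrability, and

$$\mathbb P|\nu_n|_{\mathcal F}^Q\to\mathbb P|Z|_{\mathcal F}^Q\qquad\text{for every }0<Q<2A,$$

in every dimension. A direct appeal to the theorem of Andrews & Pollard would require $A$ to grow with $p$.

*The distribution of the supremum in a single row.* Let $Y$ have any distribution on $[0,n]$. Place the points $0,\dots,n$ at unit spacing around a circle of circumference $n+Y$, so that

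$$D(a,b)=\min\big(|a-b|,\ n+Y-|a-b|\big).$$

On an interval of length at most $n/2$ this pseudometric is nonrandom. One side of every cut is such an interval, so $\alpha_D(d)=0$ for all $d$. On the other hand, $D(0,n)=Y$.

Theorem 2.6 now gives a row with $\alpha(1)\le\epsilon$, and a class of centered functions with variances at most $\epsilon^2$, for which $|S_n|_{\mathcal F}$ lies within $\epsilon$ of $Y$. For example, the supremum can be near $0$ or near $n$, with probability $\frac12$ each. No positive bounds on the strong mixing coefficients, however small, can therefore yield a concentration inequality like that of Talagrand (1996) for all arrays and classes.

## 6 Overview and Extensions

Strong mixing controls intersections of a past event with a future event. The arguments of Ottaviani and of Hoffmann-Jørgensen (1974) involve only such intersections, because they compare the norm of a past sum with the norm of a future sum. Lévy's inequality compares $|U+V|_{\mathcal F}$ with $|U-V|_{\mathcal F}$, and each of those depends jointly on past and future.

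A single sequence does not need Lévy's inequality, because each partial sum is itself a full row. An array does need it, and absolute regularity supplies it through the symmetrization described in Section 5 of Andrews & Pollard. Theorem 2.5 also shows why sequential results for strong mixing arrays, such as those of Scholze & Steland (2024), cannot rest on convergence of the full sums alone.

Theorem 2.2 has several predecessors. Peligrad (1985) and Samur (1984) used inequalities of Hoffmann-Jørgensen type under $\phi$-mixing. Khare & Rajaratnam (2017) gave a purely metric version for independent variables. For real summands the moment bounds are due to Yokoyama (1980) and Rio (2017, Chapter 6), and we have borrowed Rio's way of matching the truncation level to the block length. Dedecker & Merlevède (2015) obtained moment bounds for dependent sums in smooth Banach spaces. Theorem 2.2 needs no assumption on the geometry of the norm.

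That strong mixing and absolute regularity behave differently in $\ell^\infty$ is known for covariance inequalities (Bradley 2005, Section 1.2). The chain in Theorem 2.5 is modelled on the distance from a fixed vertex during a random walk on an expander graph. It exploits the familiar fact that expanders embed in $\ell^\infty$ although they embed badly in Hilbert space (Matoušek 1997). The device in the Appendix, which defines a measure by prescribing rapidly decreasing probabilities for upper sets, adapts the extremal measure of Shearer (1985) for the Lovász local lemma.

Several questions remain. We have proved sharpness only for (M1), not for (M2). Theorem 2.6 treats finite rows and sums over intervals, and we do not know whether it extends to infinite stationary sequences or to all weighted sums at once. The classes in Theorems 2.5 and 2.6 are also very large. We do not know the least entropy, for a given mixing rate, at which the two forms of equicontinuity can differ for arrays.

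## Appendix: Proof of Lemma 4.1

Fix $\Delta$, and drop it from the notation. Order functions pointwise. For any $y:V\to\{0,\dots,h\}$, the least member of $\Phi$ that dominates $y$ is

$$\hat y(v)=\max_u\big(y(u)-\Delta(u,v)\big).$$

Call $v$ a *peak* of $y$, with *height* $y(v)$, if $y(v)>0$ and $y(v)>y(u)-\Delta(u,v)$ for every $u\ne v$. With $B=|V|+1$, define

$$\psi(y)=\sum_{v\text{ a peak of }y}B^{\,y(v)} .$$

We need four properties of peaks.

(P1) *If $y$ vanishes outside $J$, then its peaks lie in $J$, and $\psi(y)$ depends on $\Delta$ only through its restriction to $J$.*

This is immediate from the definition.

(P2) *The functions $y$ and $\hat y$ have the same peaks, with the same heights.*

Suppose $v$ is a peak of $y$. Then $\hat y(v)=y(v)$. For $u\neq v$, choose $w$ with $\hat y(u)=y(w)-\Delta(w,u)$. If $w\ne v$, then $\hat y(u)-\Delta(u,v)\le y(w)-\Delta(w,v)<y(v)$. If $w=v$, then $\hat y(u)-\Delta(u,v)=y(v)-2\Delta(u,v)<y(v)$. So $v$ is a peak of $\hat y$.

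Conversely, if $v$ is a peak of $\hat y$, then $\hat y(v)>y(u)-\Delta(u,v)$ for all $u\ne v$. That forces $\hat y(v)=y(v)$ and makes $v$ a peak of $y$.

(P3) *If $\phi\in\Phi$ and $\phi(v)>0$, then some peak $u$ satisfies $\phi(v)=\phi(u)-\Delta(u,v)$. In particular, $\phi$ is determined by its peaks and their heights.*

Among the points $u$ that satisfy the equality, which include $v$, choose one that maximizes $\phi(u)$. If it were not a peak, some $w\ne u$ would have $\phi(w)-\Delta(w,u)\ge\phi(u)$. By the triangle inequality and the Lipschitz condition, $w$ would also satisfy the equality, with $\phi(w)>\phi(u)$.

(P4) *If $\phi\le\phi'$ are distinct members of $\Phi$, then $\psi(\phi')\ge\psi(\phi)+1$.*

Let $\Pi$ and $\Pi'$ be their sets of (peak, height) pairs, which differ by (P3). Let $t$ be the greatest height that occurs in the symmetric difference.

Suppose that $(v,t)\in\Pi\setminus\Pi'$. By (P3), some peak $u$ of $\phi'$ has $\phi'(u)-\Delta(u,v)=\phi'(v)\ge t$. If $\phi'(u)=t$ then $u=v$, and $(v,t)$ belongs to $\Pi'$, a contradiction. If $\phi'(u)>t$, the choice of $t$ puts $(u,\phi'(u))$ in $\Pi$. Then $u\ne v$ and $\phi(u)-\Delta(u,v)\ge\phi(v)$, so $v$ is not a peak of $\phi$, again a contradiction.

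Every pair of height $t$ in the symmetric difference therefore belongs to $\Pi'$, and

$$\psi(\phi')-\psi(\phi)\ge B^t-|V|B^{t-1}\ge1 .$$

*The measure.* Put $K=(h+1)^{|V|}$, an upper bound for the size of $\Phi$. Choose $\theta>0$, not depending on $\Delta$, such that $K\theta\le\frac12$ and $2\sqrt{K\theta}\le\lambda$. Working downward from the largest member of $\Phi$, define masses $\Gamma(\phi)$ by the equations

$$\sum_{\phi'\in\Phi,\ \phi'\ge\phi}\Gamma(\phi')=\theta^{\psi(\phi)}\qquad\text{for }\phi\in\Phi.\tag{A.1}$$

Downward induction gives

$$\tfrac12\theta^{\psi(\phi)}\le\Gamma(\phi)\le\theta^{\psi(\phi)}.\tag{A.2}$$

Indeed, by (P4) and the inductive hypothesis, each of the other terms in (A.1) lies between $0$ and $\theta^{\psi(\phi)+1}$, and there are at most $K$ of them. The equation for $\phi=0$ shows that the total mass is 1. That proves (a).

By (P2), for every $y:V\to\{0,\dots,h\}$,

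$$\Gamma\{\phi\ge y\}=\Gamma\{\phi\ge\hat y\}=\theta^{\psi(y)}.$$

As $y$ ranges over the functions that vanish outside $J$, these probabilities determine the law of $\phi|_J$. Thus (P1) gives (b). In particular $\Gamma\{\phi(v)\ge t\}=\theta^{B^t}$ for $1\le t\le h$, which gives (c), because $\theta\le\lambda$.

For (d), take a nonzero $\phi$ in $\Phi$. Let $y$ agree with $\phi$ on $J$ and vanish elsewhere, and put $z=\phi-y$. Both $\hat y$ and $\hat z$ are dominated by $\phi$. They agree with $\phi$ on $J$ and on $V\setminus J$ respectively. By (A.2), the marginal probabilities of the two restrictions of $\phi$ are therefore at least $\frac12\theta^{\psi(\hat y)}$ and $\frac12\theta^{\psi(\hat z)}$.

By (P1) and (P2), the peaks of $\hat y$ lie in $J$ and those of $\hat z$ lie outside $J$. Since $\phi$ has a peak, the two functions cannot both equal $\phi$. From (P4),

$$\psi(\hat y)+\psi(\hat z)\le2\psi(\phi)-1 .$$

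The entry corresponding to $\phi$ in the matrix of (F3) is thus at most $2\sqrt\theta$. After the entry for $\phi=0$ is set to zero, the matrix has Hilbert–Schmidt norm at most $2\sqrt{K\theta}\le\lambda$. Assertion (d) follows. $\square$

## Résumé

Soit $Q>2$. Pour une suite fortement mélangeante vérifiant $\alpha(d)=o(d^{-Q/2})$, l'équicontinuité stochastique du processus empirique indexé par une classe dénombrable et uniformément bornée entraîne son équicontinuité dans $L^Q$. Cette vitesse est optimale. Pour les tableaux triangulaires, l'implication subsiste si l'on ajoute la régularité absolue, mais aucune vitesse de mélange fort ne suffit à elle seule. Un théorème de représentation des pseudométriques aléatoires finies explique cette différence.
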